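# A DICHOTOMY FOR CONTINUOUS CONVEXITY-PRESERVING MAPS INTO $\mathbb R^m$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a continuous map from an open convex subset of a normed space into $\mathbb R^m$ which carries convex sets onto convex sets. We prove that either $F$ is linear-fractional, or every ball on which $F$ is nonconstant contains a ball on which $F$ is nonconstant and carries *all connected sets* onto convex sets. On the latter ball, if the domain is finite dimensional, $F$ factors locally through a dendrite. An example shows that these balls need not cover the points near which $F$ is nonconstant. We deduce that, when the range of $F$ is not contained in a line, a nonzero Gâteaux derivative at one point, or one nonconstant quasiconvex component on one ball, forces $F$ to be linear-fractional.

**Key words:** *colinfine map, convexity-preserving map, convex Peano curve, dendrite, linear-fractional map, quasiconvex function*

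**Mathematics Subject Classification:** *26B25, 52A20, 54F50, 90C26*

## 1 Introduction

Generalized convexity needs maps which can take the place of affine maps. Linh and Penot [7] proposed the class of colinfine maps for this role, and gave linear-fractional maps as examples. Their chain rules concern composition, that is, inverse images of convex sets. Affine maps have a second property, on which perturbation theory rests: their *direct* images of convex sets are convex. Indeed, the value function
$$v(p):=\inf\{f(x):F(x)=p\}$$
satisfies $\{v<r\}=F(\{f<r\})$. So $v$ is quasiconvex for every extended-real-valued quasiconvex objective $f$ exactly when $F$ carries convex sets onto convex sets. We ask which continuous maps do so.

Rigidity theorems are known under additional hypotheses. For injective maps, see [1], [2], [8]. Páles [10] showed that maps with noncollinear range which preserve strict betweenness are linear-fractional. Nonstrict betweenness in the plane is treated in [5]. A theorem of Schöpf, quoted in [11, Section 1.2], states that a Gâteaux differentiable convexity-preserving map on a whole space is affine unless its range is collinear.

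Without such hypotheses one meets the question of Mihalik and Wieczorek [9]: can a plane-filling curve map every interval onto a convex set? Paszkiewicz [11] proved that such *convex Peano curves* exist. Composing one with any continuous real function gives a convexity-preserving map which is very far from being linear-fractional. We know of no structure theorem that accommodates both kinds of maps.

We prove one here, for continuous maps from an open convex set into $\mathbb R^m$ (Theorem 4.4). A convexity-preserving map which is not linear-fractional carries all small connected sets onto convex sets, away from a closed exceptional set. This set is nowhere dense even relative to the set where the map is not locally constant. For a finite dimensional domain, the map factors near each nonexceptional point through a dendrite, along whose arcs it preserves convexity (Corollary 4.5). Thus, off the exceptional set, one-dimensional phenomena account for every failure of rigidity.

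Sections 2 and 3 study images of segments, and Section 4 proves the dichotomy. Section 5 derives criteria for a map to be colinfine. Section 6 constructs a convexity-preserving map of the plane whose exceptional set is nonempty.

## 2 Convexity-Preserving, Colinfine and Darboux Maps

Let $C$ be a nonempty open convex subset of a real normed space $X$. Segments are compact, and balls in $X$ are open unless stated otherwise. We put $]p,p[\,:=\{p\}$. A set is *collinear* if it lies in a line.

**Definition 2.1.** A map $F:C\to\mathbb R^m$ is

(a) *convexity-preserving* if the image of each convex set, equivalently of each segment, is convex;

(b) *Darboux on* $D\subset C$ if the image of each connected subset of $D$ is convex;

(c) *linear-fractional* if $F=N/\beta$, where $N:X\to\mathbb R^m$ and $\beta:X\to\mathbb R$ are affine and $\beta>0$ on $C$.

We use these terms on other convex domains as well. Following [7, Definition 4.1], we call $F$ *colinfine* if $F(w)-F(x)=\lambda(w,x)H(x,w-x)$ for some positive function $\lambda$ and some $H$ which is positively homogeneous in its second variable.

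**Example 1.** If $F=N/\beta$, then
$$F(w)-F(x)=\frac{N(w)-\beta(w)F(x)}{\beta(w)},\tag{2.1}$$
and the numerator is linear in $w-x$. So $F$ is colinfine. It maps segments onto segments.

**Example 2.** A continuous map with collinear range is Darboux. So is $\gamma\circ f$, where $f:C\to[0,1]$ is continuous and $\gamma:[0,1]\to\mathbb R^2$ is a convex Peano curve [11].

We shall use the following result.

**Theorem 2.2** (Páles [10, Theorem 2]). *Let $D$ be a convex subset of a real vector space. If $F:D\to\mathbb R^m$ has noncollinear range and $F(]x,y[)\subset\,]F(x),F(y)[$ for all $x,y\in D$, then $F$ is linear-fractional on $D$.*

A colinfine map satisfies this inclusion, as one sees by using its definition at $x$ and at $y$. For noncollinear ranges, therefore, "colinfine" and "linear-fractional" are synonymous.

**Until the end of Section 5, $F:C\to\mathbb R^m$ is continuous and convexity-preserving.**

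**Lemma 2.3.** *Let $\gamma:I\to\mathbb R^m$ be continuous and convexity-preserving on an interval $I$. If $\gamma$ is nonconstant on a subinterval $I_0$, then $\gamma(I)\subset\operatorname{aff}\gamma(I_0)$.*

*Proof.* Put $A:=\operatorname{aff}\gamma(I_0)$. Let $I_1\supset I_0$ be the largest subinterval mapped into $A$. If $I_1\ne I$, an endpoint $s\in I_1$ is a limit of points $t$ with $\gamma(t)\notin A$. Choose $q\in\gamma(I_0)$ with $r:=|q-\gamma(s)|>0$. Choose such a $t$ so close to $s$ that $\gamma$ stays within $r/2$ of $\gamma(s)$ between $s$ and $t$. Points of $]q,\gamma(t)]$ close to $q$ are neither in $A$ nor within $r/2$ of $\gamma(s)$. So the interval spanned by $I_1$ and $t$ has a nonconvex image, a contradiction. □

**Lemma 2.4.** *If $F$ is nonconstant on an open convex set $D\subset C$, then $F(C)\subset\operatorname{aff}F(D)$.*

*Proof.* Suppose that the open set $Z:=\{z\in C:F(z)\notin\operatorname{aff}F(D)\}$ is nonempty. By Lemma 2.3, $F$ is constant on $[x,z]\cap D$ whenever $x\in D$ and $z\in Z$. Fix such $x,z$, and take $\varepsilon\in\,]0,1[$ with $y:=x+\varepsilon(z-x)\in D$. For $x'$ near $x$, the point $z':=x'+(y-x')/\varepsilon$ is in $Z$, and $y\in[x',z']$. Hence $F(x')=F(y)=F(x)$. So $F$ is locally constant on $D$, a contradiction. □

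**Proposition 2.5.** *Let $F(C)$ be noncollinear. Suppose that $F$ is nonconstant on an open convex set $D\subset C$ all of whose segments have collinear images. Then $F$ is linear-fractional on $C$.*

*Proof.* By Lemma 2.4, $F(D)$ is noncollinear. We first show that $F$ is constant or injective on the intersection of $D$ with any line.

Otherwise there are collinear points $x,y,z\in D$ with $x\neq y$ and $F(x)=F(y)=p\ne F(z)$. Let $L$ be the line through $p$ and $F(z)$. Choose $w\in D$ with $F(w)\notin L$, and let $L'$ be the line through $p$ and $F(w)$. The points $x,y,w$ span a plane, and $F$ maps $[x,w]$ and $[y,w]$ into $L'$. Take $a\in\,]x,w[$ and $b\in\,]y,w[$ with $F(a)\neq F(b)$. Then $F([a,b'])\subset L'$ for all $b'\in[y,w]$ near $b$. These segments fill a triangle on which $F$ is nonconstant. Lemma 2.4, applied in the plane, gives $F(z)\in L'$, which is false.

Theorem 2.2 now yields $F=N/\beta$ on $D$. Fix $z\in C$ and $x\in D$. By (2.1) and Lemma 2.3, applied along $[x,z]$, the vectors $F(z)-F(x)$ and $N(z)-\beta(z)F(x)$ are linearly dependent. Hence so are $F(z)-F(x)$ and $N(z)-\beta(z)F(z)$. Since $x$ is arbitrary and $F(D)$ is noncollinear, $N(z)=\beta(z)F(z)$.

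If $\beta(z)=0$, then $N(z)=0$. In that case $F$ is constant on $[x,z]$ for every $x\in D$, hence constant on $D$. So $\beta$ has no zero in $C$, and it is positive there. □

## 3 Solid Segments

A segment $J\subset C$ is *solid* if $F(J)$ has nonempty interior. The following stability property will be used several times.

(S) *If a compact set $V$ lies in $\operatorname{int}F(J)$, then $V\subset F(J')$ for every segment $J'$ whose endpoints are close enough to those of $J$.*

Indeed, $F(J')$ tends to $F(J)$ in the Hausdorff metric. If it omits $p\in V$, then, being convex, it lies in a half-space whose boundary contains $p$. This keeps it at a fixed positive distance from $F(J)$.

The next lemma says that a convex Peano curve must revisit the interior of its past.

**Lemma 3.1.** *Let $k\ge2$, and let $\gamma:[a,b]\to\mathbb R^k$ be continuous and convexity-preserving, with an image having nonempty interior. There are $a<s<t<s'<b$ such that $\gamma$ is constant on no neighborhood of $t$ and*
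$$\gamma(t)\in\operatorname{int}\gamma([a,s])\cap\operatorname{int}\gamma([s',b]).$$

*Proof.* Choose a value $p$ of $\gamma$ other than $\gamma(a)$ and $\gamma(b)$, and let $s$ be the last time at which it is taken. By Lemma 2.3, the convex sets $A:=\gamma([a,s])$ and $B_c:=\gamma([s,c])$, for $s<c\le b$, have nonempty interiors.

We claim that $B_b$ meets $\operatorname{int}A$. Otherwise some nonconstant affine function $\ell$ satisfies $\ell\le0$ on $A$ and $\ell\ge0$ on $B_b$. For each $c$, choose $q_c\in B_c$ with $\ell(q_c)>0$. If $x\in\operatorname{int}A$, the segment $[x,q_b]$ lies in $A\cup B_b$, so it crosses $\{\ell=0\}$ at a point of $A$. Since $k\geq2$, one such crossing point $x_0$ differs from $p$. The set $]x_0,q_c]$ lies in $A\cup B_c$ and misses $A$. Thus $x_0\in B_c$ for all $c>s$. Letting $c\downarrow s$ gives $x_0=p$, a contradiction.

The curve is nonconstant on any component of $[s,b]\cap\gamma^{-1}(\operatorname{int}A)$, since otherwise that component would be open and closed in $[s,b]$. We obtain a compact interval $I\subset\,]s,b]$ on which $\gamma$ is nonconstant and takes its values in $\operatorname{int}\gamma([a,s])$.

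Apply the same argument to $\gamma|_I$ with time reversed. It gives an interior point $s'$ of $I$ and a compact interval $I'\subset I$ to the left of $s'$, on which $\gamma$ is nonconstant and takes its values in $\operatorname{int}\gamma([s',b])$. Choose $t\in I'$ at which $\gamma$ is not locally constant. □

**Proposition 3.2.** *Suppose that $\operatorname{aff}F(C)=\mathbb R^m$, $m\ge2$, and $F$ is not linear-fractional. Then every open convex set $D\subset C$ on which $F$ is nonconstant contains a solid segment.*

*Proof.* Choose a segment $J\subset D$ for which $A:=\operatorname{aff}F(J)$ has the largest possible dimension $k$. By Proposition 2.5, $k\ge2$. Let $P:\mathbb R^m\to\mathbb R^k$ be linear and bijective on $A$. By (S), applied to $PF$, and by the maximality of $k$, the map $P$ is injective on $\operatorname{aff}F(J')$ for all segments $J'$ near $J$.

Parametrize $J$ affinely by $j:[0,1]\to D$. Lemma 3.1 gives $s<s'$ and a closed ball $V\subset\mathbb R^k$ which is interior to the images under $PF$ of both $J_1:=j([0,s])$ and $j([s',1])$. For all sufficiently small $v\in X$ and all $p\in V$, property (S) provides $t_1\le s$ and $t_2\ge s'$ with
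$$PF(j(t_1)+v)=p=PF(j(t_2)).$$
The segment parametrized by $t\mapsto j(t)+\frac{t_2-t}{t_2-t_1}v$ contains $j(t_1)+v$ and $j(t_2)$. Its endpoints are within $\|v\|/(s'-s)$ of those of $J$. Therefore $F(j(t_1)+v)=F(j(t_2))\in A$.

As $p\in V$ is arbitrary, $F(J_1+v)\cap A$ affinely spans $A$. Maximality of $k$ gives $F(J_1+v)\subset A$. So $F$ maps an open convex neighborhood of $J_1$ into $A$, and Lemma 2.4 yields $A=\mathbb R^m$. □

## 4 The Dichotomy

A *normal* to a set $H\subset\mathbb R^m$ at a point $p\in\mathbb R^m$ is a unit vector $u$ such that $\langle u,q-p\rangle\le0$ for all $q\in H$. We do not require $p\in H$. The first lemma uses a cone argument familiar from the differentiability theory of quasiconvex functions (compare [3]).

**Lemma 4.1.** *Let $\mathcal H$ be a family of subsets of $\mathbb R^m$, totally ordered by inclusion. The points $p$ such that some $H\in\mathcal H$ contains $p$ and has two distinct normals at $p$ form a meager set.*

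*Proof.* If $u\neq v$ are such normals, then $\langle u,u-v\rangle>0>\langle v,u-v\rangle$. So there is an open cone $\Gamma$, generated by a ball with rational center and radius, such that $H$ misses $p+\Gamma$ and $p-\Gamma$.

Fix $\Gamma$. Given two points associated with it, one belongs to the set $H$ associated with the other. Hence they do not differ by an element of $\Gamma$. The closure of the set of these points has the same property, so it has empty interior. There are only countably many cones $\Gamma$. □

The main step is to transport a normal along a segment which has points of a fiber on both of its sides.

**Lemma 4.2.** *Let $\mu>0$, and let $G:[0,1]\times[-\mu,1]\to\mathbb R^m$ be continuous and convexity-preserving. Suppose that*
$$V\subset G(\{\theta\}\times[0,1])\cap G(\{\theta\}\times[-\mu,0])\qquad\text{for all }\theta\in[0,1].$$
*For $p\in V\setminus G([0,1]\times\{0\})$, let $\tau_\theta$ be the least $t>0$ with $G(\theta,t)=p$, and put $H_\theta:=G(\{\theta\}\times[0,\tau_\theta])$.*

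*For all such $p$ outside a meager set, $H_0$ and $H_1$ each have exactly one normal at $p$. These normals coincide, and they are normal to $G([0,1]\times\{0\})$ at $p$.*

*Proof.* For rational $a,c$, consider the following families of compact convex sets, each increasing with $t$:
$$R_a^+(t):=[a,1]\times[0,t],\qquad R_a^-(t):=[a,1]\times[-\mu t,0]\qquad(0\le a\le1,\ 0\le t\le 1),$$
$$T_{c,a}(t):=\{(\theta,s):a\le\theta\le1,\ 0\le s\le\min(1,t(\theta-c))\}\qquad(0\le c\le a<1,\ t\ge0).$$
Discard the meager sets which Lemma 4.1 associates with their images under $G$. Do the same for their reflections under $\theta\mapsto1-\theta$. Fix a remaining $p$, and a rational $h\in\,]0,1[$ such that $p\notin G([0,1]\times[0,h])$.

Each family has a first member whose image contains $p$, and its parameter is positive. Call it the *contact set* of the family. It is the closure of the union of the preceding members, and its image has at most one normal at $p$.

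Pair $R_a^-$ with one of the upper families $R_a^+$, $T_{c,a}$. The union of a lower member and an upper member is convex. So the union $U$ of all members preceding the two contact sets is convex. The convex set $G(U)$ omits $p$, hence has a normal at $p$. By continuity, this is a normal to the images of both contact sets. Consequently, for fixed $a$, the images of all these contact sets have the same unique normal $u_a$.

Let $a<1$ and $a':=a+h(1-a)$. The contact set $T_{a,a}(t^*)$ has $t^*\le1/(1-a)$, because $p\in G(\{1\}\times[0,1])$. Its points with $\theta\le a'$ have height at most $h$, so they are not mapped to $p$. Thus $p\in G(T_{a,a'}(t^*))$, and the contact set of $T_{a,a'}$ is contained in $T_{a,a}(t^*)$. It follows that $u_{a'}=u_a$. By iteration, $u_{a_k}=u_0$ for $a_k:=1-(1-h)^k$.

If $t<\tau_1$, then $p\notin G(R^+_{a_k}(t))$ for large $k$, by compactness. So $u_0$ is normal to $G(\{1\}\times[0,t])$. Hence it is normal to $H_1$, and it is the only normal to $H_1$ at $p$.

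Finally, $u_0$ is the unique normal to the image of the contact rectangle with base $[0,1]\times\{0\}$. This description is invariant under reflection, so $u_0$ is also the unique normal to $H_0$. The rectangle contains its base, which gives the last assertion. □

**Proposition 4.3.** *Assume the hypotheses of Proposition 3.2 on $F$. Let $D$ be a ball, $e\in X$ and $\mu>0$, with $D+[-\mu,1]e\subset C$. If*
$$F(D)\subset F([x,x+e])\cap F([x-\mu e,x])\qquad\text{for all }x\in D,$$
*then $F$ is Darboux on $D$.*

*Proof.* Let $\Pi\subset D$ be a polygonal path with vertices $x_0,\dots,x_n$. Apply Lemma 4.2 with $V:=F(D)$ to each of the maps
$$G_i(\theta,t):=F((1-\theta)x_{i-1}+\theta x_i+te).$$
The set $H_1$ for $G_i$ is the set $H_0$ for $G_{i+1}$. So, for all $p\in F(D)\setminus F(\Pi)$ outside a meager set, the $n$ normals agree and give a normal to $F(\Pi)$ at $p$. Such a point is not in $\operatorname{int}\operatorname{co}F(\Pi)$.

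Since $F(D)$ is convex, the open set $(\operatorname{int}\operatorname{co}F(\Pi))\setminus F(\Pi)$ is therefore meager, hence empty. If $\Pi$ contains a solid segment, then $\operatorname{co}F(\Pi)$ is the closure of its interior, and we conclude that the compact set $F(\Pi)$ is convex.

Let $U\subset D$ be open and connected. Either $F$ is constant on $U$, or $U$ contains a solid segment by Proposition 3.2. In the latter case, any two points of $U$ lie on a polygonal path in $U$ containing that segment. In both cases $F(U)$ is convex.

Finally, let $Z\subset D$ be connected and let $p\notin F(Z)$. Then $Z$ lies in a component $U$ of the open set $D\setminus F^{-1}(p)$. So $\operatorname{co}F(Z)\subset F(U)$, and $p\notin\operatorname{co}F(Z)$. Hence $F(Z)$ is convex. □

**Theorem 4.4.** *Let $C$ be a nonempty open convex subset of a real normed space, and let $F:C\to\mathbb R^m$ be continuous and convexity-preserving. Exactly one of the following holds.*

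(a) *$F$ is linear-fractional and its range is noncollinear.*

(b) *Every ball in $C$ on which $F$ is nonconstant contains a ball on which $F$ is nonconstant and Darboux.*

*Proof.* In case (a), each ball on which $F$ is nonconstant contains points $x,y,z$ with noncollinear images, by Lemma 2.4. The image of $[x,y]\cup[x,z]$ is then not convex, so (b) fails.

Suppose that (a) fails. If the range is collinear, (b) is clear. Otherwise, replacing the target by $\operatorname{aff}F(C)$, we may assume the hypotheses of Proposition 3.2. A ball $B\subset C$ on which $F$ is nonconstant then contains a solid segment. By Lemma 3.1, this segment can be written $[x_0-\mu e,x_0+e]$, where $F$ is not locally constant at $x_0$ and
$$F(x_0)\in\operatorname{int}F([x_0,x_0+e])\cap\operatorname{int}F([x_0-\mu e,x_0]).$$
Choose a closed ball $V$ centered at $F(x_0)$ inside both interiors. By (S) and continuity, a small ball $D\subset B$ centered at $x_0$ satisfies
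$$F(D)\subset V\subset F([x,x+e])\cap F([x-\mu e,x])\qquad(x\in D).$$
Proposition 4.3 completes the proof. □

Call a point *exceptional* if $F$ is Darboux on none of its neighborhoods. Exceptional points form a closed subset of the set $\Sigma$ of points at which $F$ is not locally constant. In case (b), they are nowhere dense both in $\Sigma$ and in $C$.

Recall that a *dendrite* is a compact, connected, locally connected metric space containing no simple closed curve.

**Corollary 4.5.** *If $X$ is finite dimensional, each nonexceptional point has a neighborhood on which $F=\gamma\circ\pi$, where $\pi$ is a continuous map onto a dendrite $T$, and $\gamma:T\to\mathbb R^m$ is continuous and carries connected sets onto convex sets.*

*Proof.* Let $F$ be Darboux on a closed ball $B$. The monotone-light factorization [12, Chapter VIII] gives $F|_B=\gamma\circ\pi$. Here $\pi$ collapses the components of the fibers of $F|_B$, its image $T$ is a locally connected metric continuum, and $\gamma$ is constant on no nondegenerate continuum. Inverse images under $\pi$ of connected sets are connected. So $\gamma$ carries connected sets onto convex sets.

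Suppose that $T$ contains a simple closed curve. Choose points $\pi(x),\pi(y)$ on it with $F(x)\ne F(y)$, and put $p:=(F(x)+F(y))/2$. By the Darboux property, $F^{-1}(p)$ separates $x$ from $y$ in $B$. If a closed subset of a Euclidean ball separates two points, then one of its components does so (the Phragmén–Brouwer property [6, §57]). This component is $\pi^{-1}(r)$ for some $r\in T$. But the simple closed curve contains an arc from $\pi(x)$ to $\pi(y)$ avoiding $r$, and the inverse image of that arc is connected. This is a contradiction. □

## 5 Characterizations of Colinfine Maps

Very little regularity is needed to exclude the second alternative.

**Theorem 5.1.** *Let $F:C\to\mathbb R^m$ be continuous and convexity-preserving, with noncollinear range. The following assertions are equivalent.*

(a) *$F$ is colinfine, that is, linear-fractional.*

(b) *There are $x\in C$ and a nonzero linear map $L$ such that $\lim_{t\downarrow0}t^{-1}(F(x+tv)-F(x))=Lv$ for all $v\in X$.*

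(c) *For some $y\in\mathbb R^m$, the function $\langle y,F\rangle$ is nonconstant and quasiconvex on some ball $B\subset C$.*

(d) *$F$ is nonconstant on some ball $B\subset C$, and no fiber of $F$ disconnects a ball contained in $B$.*

*Proof.* A linear-fractional map satisfies (b) by (2.1), and it satisfies (c). Since its range is noncollinear, its nonempty fibers are sections of $C$ by affine subspaces of codimension at least two. This gives (d).

Conversely, suppose that (a) fails. We may assume $\operatorname{aff}F(C)=\mathbb R^m$.

Assume (d). By Theorem 4.4, $F$ is nonconstant and Darboux on a ball $B'\subset B$. The fiber over the midpoint of two distinct values of $F|_{B'}$ disconnects $B'$, a contradiction.

Assume (c). The ball $B$ contains a solid segment, which splits into two segments on which $\langle y,F\rangle$ is monotone. One of them is solid. On it, Lemma 3.1 gives a point preceded by both larger and smaller values of $\langle y,F\rangle$. This contradicts monotonicity.

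Assume (b). Let $Lv\ne0$ and $\gamma(t):=F(x+tv)$. For small $\varepsilon>0$, we have $\gamma(t)\neq\gamma(0)$ on $]0,\varepsilon]$. Given $t\in\,]0,\varepsilon]$, take points of $]\gamma(0),\gamma(t)]$ tending to $\gamma(0)$. They have the form $\gamma(t_n)$ with $0<t_n\le t$, and necessarily $t_n\to0$. So $\gamma(t)-\gamma(0)$ is parallel to $Lv$. By Lemma 2.3,
$$F(z)\in F(x)+\mathbb R\,L(z-x)\qquad\text{whenever }z\in C,\ L(z-x)\ne0.$$

Take a solid segment $J$, parametrized affinely by $z(t)$. By (S), we may perturb it so that $L(z(t)-x)=a+tb$ is not identically zero. If $a,b$ are linearly dependent, then $F(J)$ is collinear. If they are independent, each line through $F(x)$ contains at most one point of $F(J)\setminus\{F(x)\}$. Either conclusion contradicts solidity. □

**Remark 5.2.** For continuous maps into $\mathbb R^m$, criterion (b) replaces the differentiability everywhere in Schöpf's theorem by a condition at one point. Criterion (d) applies, in particular, when $\dim X\ge2$ and the restriction of $F$ to one ball has countable fibers.

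## 6 A Map with an Exceptional Point

The maps of Example 2 are Darboux on their whole domain. We now show that Theorem 4.4(b) cannot be strengthened to this property, or even to its local version at every point.

Growing a convex set by small caps goes back to [9], and refining families of convex sets through their small differences is the idea of [11]. We need a version of these ideas on a dendrite, and prove it in full. Throughout, $K:=[-1,1]^2$, with points $(z,y)$.

**Lemma 6.1.** *Let $\psi$ be a positive affine function on $[-1,1]$. There are a Cantor set $\Lambda\subset\,]0,\frac12[$ without rational points, a continuous map $\zeta:\Lambda\to[-1,1]$, and functions $a_s$ on $[-1,1]$, for $0\le s\le1$, such that:*

(a) *$a_0=0$, $a_1=\psi$, and $a_s(z)$ is jointly continuous and nondecreasing in $s$;*

(b) *each $a_s$ has a $1$-Lipschitz derivative;*

(c) *for each $z$, the function $s\mapsto a_s(z)$ is locally constant outside $\zeta^{-1}(z)$.*

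*Proof.* We build finite lists of nonzero, nonnegative smooth functions with sum $\psi$, beginning with $(\psi)$. At step $k\ge1$, take a smooth partition of unity $\chi_1,\dots,\chi_r$ with supports of diameter at most $2^{-k}$. Replace each term $\varphi$ by $M$ repetitions of the block $(\varphi\chi_1/M,\dots,\varphi\chi_r/M)$, and delete zero terms.

Each new partial sum differs from a convex combination of old partial sums by a function $\varphi(\chi_1+\dots+\chi_j)/M$. Choose $M\geq2$ so that these functions have second derivatives bounded by $2^{-k}$. All partial sums then have second derivatives bounded by $1$, and the terms of list $k$ are at most $2^{-k}\psi$.

Assign to the terms of each list disjoint compact intervals in $]0,\frac12[$, in the same order and nested according to descent. Make their lengths tend to zero, and make those of list $k$ avoid the $k$th rational number. They define a Cantor set $\Lambda$.

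For $s\in\Lambda$, let $\zeta(s)$ be the point common to the supports of the terms whose intervals contain $s$. Let $a_s$ be the limit, as $k\to\infty$, of the sum of the terms of list $k$ whose intervals lie to the left of $s$. On an interval meeting at most one interval of list $k$, the function $a_s$ varies by at most the corresponding term. This gives continuity and (c). The remaining properties pass to the limit. □

For a multimap $\Phi$, write $\Phi(S):=\bigcup_{x\in S}\Phi(x)$.

**Definition 6.2.** A *drawing* on a dendrite $T$ is a multimap $\Phi:T\rightrightarrows K$ with closed graph and nonempty convex values, together with a closed totally disconnected set $E\subset T$ and a continuous map $b:E\to\mathbb R^2$, called its *pen*, such that
$$\partial\{x\in T:p\in\Phi(x)\}\subset b^{-1}(p)\qquad\text{for all }p\in K.$$

**Lemma 6.3.** *A drawing $\Phi$ has a continuous selection $\gamma$ such that, for every continuum $S\subset T$:*

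(a) *$\gamma(S)$ is the intersection of $\Phi(S)$ with a convex set;*

(b) *$\gamma(S)\supset\Phi(x)\setminus\Phi(x')$ for all $x,x'\in S$.*

*Proof.* Since the graph is closed, we may shrink $E$ so that $b(x)\in\Phi(x)$ on $E$. Fix $\delta>0$.

*A moving strip.* Apply Lemma 6.1 with $\psi=1$. Put $\alpha_w:=n+a_{w-n}$ for $w\in[n,n+1]$, $n\in\mathbb Z$, and define
$$\Psi(w):=\{(z,y)\in K:\ \delta(\alpha_{w-7/2}(z)+z^2)\le y\le\delta(\alpha_{w+4}(z)-z^2)\}.$$
Since $|\alpha_w-w|\le1$,
$$K\cap\{|y-\delta w|\le\delta\}\subset\Psi(w)\subset\{|y-\delta w|\le5\delta\}.$$
The lower boundary function is convex, the upper one is concave, and both increase continuously with $w$. Hence $\Psi(I)$ is convex for each compact interval $I$.

The upper boundary moves only on $\Lambda+\mathbb Z$, and the lower one only on the disjoint set $\Lambda+\frac12+\mathbb Z$. Their union $\Gamma$ is closed and nowhere dense. For $w\in\Gamma$, let $\beta(w)$ be the point of the moving boundary whose abscissa is given by $\zeta$. Then $\beta$ is continuous, and $\partial\{w:p\in\Psi(w)\}\subset\beta^{-1}(p)$.

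*Following the pen.* For $x\in T$, choose $p_x\in\Phi(x)$, with $p_x=b(x)$ if $x\in E$. Take a connected open neighborhood $U_x$ such that $b(U_x\cap E)$ lies in the open ball of radius $\delta/4$ about $p_x$. For $x'\in U_x$, the sets $\Phi(x')$ and $\Phi(x)$ agree outside that ball. Since $\Phi(x)$ is convex and $\Phi(x')$ is nonempty, $\Phi(x')$ meets the closed ball. A partition of unity thus gives a continuous map $\sigma=(\sigma_1,\sigma_2):T\to\mathbb R^2$ with
$$\operatorname{dist}(\sigma(x),\Phi(x))\le\delta/4\quad\text{on }T,\qquad|\sigma-b|\le\delta/4\quad\text{on }E.$$

Choose a continuous function $w:T\to\mathbb R$ with totally disconnected fibers, such that $|\delta w-\sigma_2|<\delta/2$ and $w(E)\cap\Gamma=\varnothing$. This is possible for two reasons. The last condition is open and dense, since continuous functions on $E$ can be approximated by locally constant ones. And on a compact metric space of dimension at most one, the real functions with totally disconnected fibers are dense, by a theorem of Hurewicz [4].

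Put $\Phi'(x):=\Phi(x)\cap\Psi(w(x))$. This set is nonempty, and it contains $b(x)$ if $x\in E$. So $\Phi'$ is a drawing, with pen $b$ on $E$ and $\beta\circ w$ on $w^{-1}(\Gamma)$. For every continuum $S$,
$$\Phi'(S)=\Phi(S)\cap\Psi(w(S)).\tag{6.1}$$
To check this, let $p$ belong to the right side. If $p\in\Phi(x)$ for all $x\in S$, then clearly $p\in\Phi'(S)$. Otherwise $S$ meets the boundary of $\{x:p\in\Phi(x)\}$ at some $x$, and $p=b(x)\in\Phi'(x)$.

*Iteration.* Repeat this step with $\delta\to0$, alternating the roles of $z$ and $y$. We get decreasing drawings $\Phi_n$ whose values have diameters tending uniformly to zero. Their intersection is a map $\gamma$ with closed graph, hence continuous. By compactness, $\gamma(S)=\bigcap_n\Phi_n(S)$, and (6.1) gives (a). At each step the pen and the inclusion $b(x)\in\Phi_n(x)$ are retained, so $\gamma=b$ on $E$. Since $\Phi(x)\setminus\Phi(x')\subset b(S\cap E)$, this gives (b). □

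**Theorem 6.4.** *There is a continuous convexity-preserving map $F:\mathbb R^2\to\mathbb R^2$ which is not linear-fractional and has an exceptional point.*

*Proof. Step 1: a two-parameter family.* Apply Lemma 6.1 with $\psi(z)=2+z$. Order $Q:=[0,1]^2$ coordinatewise. For $q=(s,s')\in Q$, put
$$h_q(z):=\tfrac15\big(a_s(z)+a_{s'}(-z)-z^2\big),\qquad A(q):=\{(z,y)\in K:y\le h_q(z)\}.$$
The functions $h_q$ are concave, with values in $[-\frac15,\frac45]$. So the sets $A(q)$ are nonempty and convex, and they increase with $q$.

Call a closed dyadic square $R\subset Q$ *critical* if it contains a point $(s,s')\in\Lambda\times\Lambda$ with $\zeta(s)=-\zeta(s')$. The square $Q$ is critical, because $a_0(0)\ne a_1(0)$ implies $0\in\zeta(\Lambda)$. If $R$ is not critical, then for each $z$ one of $a_s(z)$, $a_{s'}(-z)$ is constant on $R$. In that case
$$A(S)=A(\sup S)\qquad\text{for every nonempty compact }S\subset R.\tag{6.2}$$

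*Step 2: the dendrite.* Let $R$ be critical, of side $2^{-k}$. Denote its lower right, lower left, upper right and upper left quarters by $R_1,\dots,R_4$, in this order. Let $P_0$ be the increasing path along the bottom and right sides of $R$. Obtain $P_j$ from $P_{j-1}$ by replacing the bottom and right sides of $R_j$ by its left and top sides. Thus $P_4$ follows the left and top sides of $R$. Each path has four *edges*.

The *bush* of $R$ consists of copies of $P_0,\dots,P_4$, called *hairs of generation $k$*, joined only at their initial points. This common point is its *base*. Begin with the bush of $Q$, whose base is the root $o$. Whenever a quarter $R_j$ is critical, attach the base of its bush to hair $j$ of $R$, at the lower left corner of $R_j$.

Let $T^k$ be the finite tree formed by $o$ and the hairs of generation less than $k$. Let $T$ be the completion of $\bigcup_kT^k$ in the length metric. Every point is within $2^{2-k}$ of $T^k$, so $T$ is a compact metric tree, hence a dendrite. Write $x\le x'$ if $x$ lies on the arc from $o$ to $x'$. The natural map $q:T\to Q$ is continuous and nondecreasing.

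The multimap $\Phi:=A\circ q$ is a drawing. Indeed, write $q(x)=(s,s')$, and define its pen by $b(x):=(z,h_{q(x)}(z))$, where $z=\zeta(s)$ if $s\in\Lambda$, and $z=-\zeta(s')$ if $s'\in\Lambda$. On a hair, one coordinate is rational, so at most one case applies. At any other point, $q(x)$ lies in arbitrarily small critical squares, so the two definitions agree. The domain of $b$ is closed and contains no arc of a hair, hence is totally disconnected. The boundary condition follows from Lemma 6.1(c). Let $\gamma$ be the selection given by Lemma 6.3.

*Step 3: a tour of the dendrite.* Define the *tour* of a critical square $R$ recursively. Visit its hairs in the order $0,\dots,4$. Climb each hair to its tip, then descend directly to the base. While climbing hair $j\geq1$, insert the tour of $R_j$ at its attachment point if $R_j$ is critical. Put a pause immediately before and after each move along an edge.

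Divide the time allotted to a tour equally among its moves, pauses and inserted tours. Allot $[0,1]$ to the tour of $Q$. By uniform convergence this defines a continuous map $c:\mathbb R\to T$, equal to $o$ outside $[0,1]$. We claim that
$$\Phi(c(I))\text{ is convex for every compact interval }I.\tag{6.3}$$

We may assume that $I\subset[0,1]$ is nondegenerate. Let $R$ be the smallest square whose tour contains $I$, and put $S:=q(c(I))\subset R$. The claim is clear whenever $S$ has a greatest element. Call a time at which $c$ is at the tip of a hair of $R$ a *summit* of $R$. If $I$ contains a summit, or precedes all summits, or follows them all, then $S$ has a greatest element.

Otherwise $I$ lies between the summits of hairs $j-1$ and $j$, and $S\subset P_{j-1}\cup R_j$. Each point of $P_{j-1}\setminus R_j$ is below all of $R_j$ or above all of $R_j$ in the order. There are three cases.

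- If $R_j$ is not critical, then either $S$ has a greatest element or $A(S)=A(S\cap R_j)$, which is convex by (6.2).
- If $R_j$ is critical and $I$ contains one of its summits, then $S$ has a greatest element.
- If $R_j$ is critical and $I$ contains none of its summits, then $I$ precedes them all or follows them all, by the minimality of $R$. Accordingly $S\subset P_{j-1}$ or $S\subset P_j$, and $S$ has a greatest element.

This proves (6.3).

*Step 4: the map of the plane.* For $\lambda\in[k,k+1]$, let $T^\lambda$ consist of $T^k$ and the initial fraction $\lambda-k$ of each hair of generation $k$. Put $T^\infty:=T$. Let $r_\lambda(x)$ be the last point of $T^\lambda$ on the arc from $o$ to $x$. This is jointly continuous on $[0,\infty]\times T$.

Let $\eta_k>0$ be the length of the shortest pause accompanying a move of generation at most $k$. If $\lambda\le k+1$ and $|t-t'|<\eta_k$, then one of the following holds:

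(i) $r_\lambda c(t)=r_\lambda c(t')$;

(ii) between $t$ and $t'$, the curve $c$ is monotone within a single edge.

Indeed, (i) holds if this time interval meets no move of generation at most $k$. Otherwise the interval lies within one such move and its two pauses.

Choose a strictly decreasing sequence $d_k\to0$ with $2\sqrt{d_k}<\eta_k$. Choose a continuous nonincreasing function $\lambda:\mathbb R\to[0,\infty]$ with $\lambda(d_k)=k$ for all $k\geq0$. Thus $\lambda(d)=\infty$ for $d\le0$, and $\lambda(d)=0$ for $d\ge d_0$. For $x=(t,\xi)\in\mathbb R^2$, set
$$d:=t^2-\xi,\qquad\pi(x):=r_{\lambda(d)}c(t),\qquad F:=\gamma\circ\pi.$$
On the convex set $\{d\le0\}$ we have $\pi(x)=c(t)$. By Lemma 6.3(a), $F$ is convexity-preserving provided that $\Phi(\pi(J))$ is convex for every segment $J$.

First let $L$ be a segment on which $d\ge0$. Take $x,x'\in L$, with coordinates $(t,d)$ and $(t',d')$, where $d'\le d$. At their midpoint,
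$$0\le\frac{d+d'}2-\frac{(t-t')^2}4,$$
so $|t-t'|\le2\sqrt d$. If $d=0$, then $x=x'$. If $d\geq d_0$, then $\pi(x)=o$. If $d\in[d_{k+1},d_k]$, then (i) or (ii) holds with $\lambda=\lambda(d)$. In case (i), $\pi(x)\le\pi(x')$. In case (ii), both $\pi(x)$ and $\pi(x')$ precede the greater of $c(t)$ and $c(t')$.

Thus $\pi(L)$ is compact and totally ordered. It has a greatest element $\pi(x)$, and $\Phi(\pi(L))=\Phi(\pi(x))$ is convex.

Suppose moreover that $L$ has an endpoint $x'$ with $d'=0$, so that $\pi(x')=c(t')$. Either the greatest element $\pi(x)$ equals $c(t')$, or (ii) holds and $\pi(x)$ lies between $c(t')$ and $c(t)$. In both cases $\Phi(\pi(L))=\Phi(c(I_L))$ for some compact interval $I_L$ containing $t'$.

A segment $J$ meeting $\{d\le0\}$ consists of its part in that set and at most two such segments $L$. Hence $\Phi(\pi(J))=\Phi(c(I))$ for a compact interval $I$, and this is convex by (6.3). So $F$ is convexity-preserving.

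*Step 5: an exceptional point.* Since $(a_1-a_0)'(0)=1$, there are nested dyadic intervals $I_k=[s_k,s_k']$ of length $2^{-k}$ such that $\psi_k:=a_{s_k'}-a_{s_k}$ satisfies $\psi_k'(0)\ne0$. As $\psi_k\ge0$, we have $\psi_k(0)>0$. Hence $0\in\zeta(\Lambda\cap I_k)$, and $I_k\times I_k$ is critical.

Let $q_0,q_1,q_2$ be its lower left, lower right and upper left corners. Then
$$h_{q_1}(0)=h_{q_2}(0)>h_{q_0}(0),\qquad h_{q_1}'(0)\ne h_{q_2}'(0).$$
So $A(q_1)\cup A(q_2)$ has a reentrant corner outside the closed set $A(q_0)$.

Choose times $t_1<t_2$ in the tour of this square at which $c$ is on hairs $0$ and $4$, over $q_1$ and $q_2$ respectively. In the coordinates $(t,d)$, consider the connected set
$$Z_k:=\big(\{t_1,t_2\}\times[0,d_k]\big)\cup\big([t_1,t_2]\times\{d_k\}\big).$$
Its image under $\pi$ is the union of the two arcs from the base of the bush to $c(t_1)$ and $c(t_2)$. By Lemma 6.3,
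$$\big(A(q_1)\cup A(q_2)\big)\setminus A(q_0)\subset F(Z_k)\subset A(q_1)\cup A(q_2).$$
Hence $F(Z_k)$ is not convex. The tours are nested and $d_k\to0$, so the sets $Z_k$ converge to a point. That point is exceptional.

Finally, $F$ is nonconstant, but it is constant on the open set $\{d>d_0\}$. So it is not linear-fractional. □

**Remark 6.5.** This map still factors through a dendrite, although some arcs of the dendrite have nonconvex images. We do not know whether every map in case (b) of Theorem 4.4 admits such a weaker factorization on each compact convex subset of its domain.

## References

[1] K.A. Ariyawansa, W.C. Davidon and K.D. McKennon, A characterization of convexity-preserving maps from a subset of a vector space into another vector space, *J. London Math. Soc.* 64 (2001) 179–190.

[2] S. Artstein-Avidan, D.I. Florentin and V.D. Milman, Order isomorphisms on convex functions in windows, arXiv:1510.03632.

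[3] J.-P. Crouzeix, Continuity and differentiability of quasiconvex functions, in *Handbook of Generalized Convexity and Generalized Monotonicity*, N. Hadjisavvas, S. Komlósi and S. Schaible (eds.), Springer, New York, 2005.

[4] W. Hurewicz, Über Abbildungen von endlichdimensionalen Räumen auf Teilmengen Cartesischer Räume, *Sitzungsber. Preuss. Akad. Wiss.* (1933) 754–768.

[5] W. Kubiś, J. Morawiec and T. Zürcher, Monotone mappings and lines, arXiv:2004.14301.

[6] K. Kuratowski, *Topology*, Vol. II, Academic Press, New York, 1968.

[7] N.T.H. Linh and J.-P. Penot, Generalized affine maps and generalized convex functions, *Pac. J. Optim.* 4 (2008) 353–380.

[8] W. Meyer and D.C. Kay, A convexity structure admits but one real linearization of dimension greater than one, *J. London Math. Soc.* 7 (1973) 124–130.

[9] J. Pach and C.A. Rogers, Partly convex Peano curves, *Bull. London Math. Soc.* 15 (1983) 321–328.

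[10] Zs. Páles, Characterization of segment and convexity preserving maps, arXiv:1212.1268.

[11] A. Paszkiewicz, The convex Peano curve does exist, arXiv:2407.03016.

[12] G.T. Whyburn, *Analytic Topology*, Amer. Math. Soc. Colloq. Publ. 28, New York, 1942.
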